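# Optimal Recovery Curves for PLS with Missing Data in a Random Whitened Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral Partial Least Squares (PLS-SVD) is often applied to incomplete data by filling the gaps with zeros. We determine how much better any estimator can do. The setting is the rank-one two-view model in proportional dimensions, with entries of both views missing completely at random. The design is a Haar-distributed whitened matrix with more samples than features, and the signal directions are uniform. For all missing rates and signal strengths, we find the largest asymptotic overlaps with both directions, and hence the exact recovery threshold. Given the model parameters, a fixed number of singular value decompositions comes arbitrarily close to these overlaps. The design mask turns out to act as additive Gaussian noise, whose variance solves one scalar equation. The proof rests on a general lemma: a Gaussian vector with a bounded random covariance is close to a single Gaussian whenever the posterior mean of that covariance is stable under side information.

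## 1. Introduction

PLS looks for directions shared by two views $(X,Y)$ of the same samples. Its spectral form reads them off the top singular pair of $X^\top Y$. When entries are missing, the simplest course is to put zeros in their place.

Anonymous (2026) studied this estimator in a rank-one model whose design is whitened and then masked. For aspect ratios $\alpha_x,\alpha_y$ and retention probabilities $\rho_x,\rho_y$, their replica calculation predicts the threshold
$$\theta_{\rm crit}=(\alpha_x\alpha_y)^{-1/4}(\rho_x\rho_y)^{-1/2}.$$
They conclude from experiments that better imputation cannot help. A revised version (Gjølbye et al., 2026) corrects the curves of zero filling and proves them under a spectral condition. It also shows that, under equal leverage, the design-side overlap saturates at $\alpha_x\rho_x/(\alpha_x\rho_x+1-\rho_x)$. Both analyses concern one estimator, which leaves a question: *what are the best recovery curves that any estimator can have in this model?*

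We answer it for random orthogonal designs and random directions, as used in their simulations. The difficulty is that whitening ties the missing entries to the observed ones through order $N^2$ quadratic equations. The rank-one problem therefore sits on top of an extensive-rank inference problem.

Our main result (Theorem 3.3) gives the optimal overlaps and the threshold
$$\theta_*=(\alpha_x\alpha_yQ)^{-1/4}\rho_y^{-1/2},$$
where $Q\in(\rho_x^2,1]$ is an explicit integral. In this model, the contributions are:

- **A lower bound for all estimators:** no method exceeds the stated overlaps, at any signal strength.
- **A matching algorithm:** with known parameters, iterated singular value shrinkage followed by a weighted PLS step approaches both overlaps.
- **A Gaussian reduction:** given the masked design, the latent scores are asymptotically Gaussian (Lemma 3.2). This step passes from the $N^2$ design entries to the $N$ scores.

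## 2. Related Work

**Two-view spectral methods.** Mergny & Zdeborová (2025) and Du, Hu & Lepsveridze (2026) compare PLS or CCA with optimal methods on complete data. Aubin et al. (2019) study spikes generated through a known matrix. Zhang & Mondelli (2024) treat rank-one estimation with given noise covariances, and our final weighting and overlap equation have the form found there. Here the relevant covariance must be inferred, and the prior it describes is not Gaussian.

**Extensive-rank inference.** Optimal shrinkage under Gaussian noise is due to Troiani et al. (2022). Xu et al. (2025) treat extensive-rank sensing with Gaussian-like measurements. Our imputation is an instance of orthogonal approximate message passing (Ma & Ping, 2017), applied to matrix completion by Xue et al. (2019). He et al. (2026) combine it with optimal shrinkage for entrywise noise and conjecture its state evolution. We prove the version we need for masks.

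**Proof methodology.** Tree expansions for message passing appear in Bayati, Lelarge & Montanari (2015). Proving optimality by integrating an algorithm's error follows Deshpande & Montanari (2014). Lemma A.4 is related to the limit theorems for products of projections of Kunisky (2023).

## 3. Optimal PLS with Missing Data

### 3.1. Problem Setup

Let $X_\star=\sqrt N\,U$, where $U$ is uniform among $N\times D_x$ matrices with $U^\top U=I$. Let $u_0,v_0$ be uniform unit vectors. We observe
$$X=S_x\odot X_\star,\qquad Y=S_y\odot\big(\theta X_\star u_0v_0^\top+Z\big).\tag{1}$$
Here $Z$ has i.i.d. $\mathcal N(0,1)$ entries, and the masks have i.i.d. Bernoulli entries with means $\rho_x=1-m_x\in(0,1)$ and $\rho_y\in(0,1]$. All these objects are independent. We fix $\theta>0$ and let $N/D_x\to\alpha_x\in(1,\infty)$ and $N/D_y\to\alpha_y\in(0,\infty)$.

An estimator is a pair of unit vectors computed from the data. Its overlaps are $R_x^2=(\hat u^\top u_0)^2$ and $R_y^2=(\hat v^\top v_0)^2$.

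Abbreviate $D=D_x$, $S=S_x$, $c=1/\alpha_x$, and set
$$\mathcal O=(S,S\odot U),\quad P=UU^\top,\quad b=Uu_0,\quad \beta_x=\alpha_x\rho_y\theta^2,\quad\beta_y=\alpha_y\rho_y\theta^2 .$$
For matrices, $\langle B,B'\rangle=D^{-1}\operatorname{tr}B^\top B'$ and $\|B\|_2^2=\mathbb E\langle B,B\rangle$. Plain $\|\cdot\|$ is the Euclidean or operator norm, and $\mathrm I(\cdot\,;\cdot)$ is mutual information. A *standard* matrix is $N\times D$ with i.i.d. $\mathcal N(0,1/N)$ entries.

### 3.2. Reduction to a Gaussian Spiked Model

**Scalar functions.** For $s>0$ and $y\ge0$, let $x$ be the positive solution of
$$\frac{y^2}{x^2}+\frac{(1-c)s}{x}+\frac{cs}{1+x}=1.\tag{2}$$
Define
$$\xi_s(y)=\frac yx,\qquad k_s(y)=1-\frac{(1-c)s}{x}=\xi_s(y)^2+\frac{cs}{1+x},\tag{3}$$
$$\mu_s(dy)=\frac{\big[4cs/(1+x)-(x-1-s)^2\big]_+^{1/2}}{\pi cs\,\xi_s(y)}\,dy,\qquad \bar\mu_s=\mu_s+(\alpha_x-1)\delta_0 .\tag{4}$$
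At $s=0$ we use the limiting values $\mu_0=\delta_1$ and $\xi_0=k_0=\mathbf 1_{y>0}$. For a matrix $T$, the matrix $\xi_s(T)$ is obtained by applying $\xi_s$ to the singular values, and $k_s(T):=k_s((TT^\top)^{1/2})$.

These are the asymptotic posterior means of $U$ and $P$ when $U$ is seen in Gaussian noise of variance $s/N$ (Lemma A.1). The corresponding error is $M(s)=1-\int\xi_s^2\,d\mu_s$. The ratio $d(s)=M(s)/s$ decreases strictly from $1-c/2$ to $0$. The **effective design noise** is
$$s_*=0\ \text{ if }m_x\le\frac1{2\alpha_x},\qquad d(s_*)=\rho_x\ \text{ otherwise}.\tag{5}$$

**Imputation.** Start from $F_0=0$ and $\omega_0=1$, and iterate
$$\begin{aligned}T_n&=F_n+\rho_x^{-1}S\odot(U-F_n),& s_n&=\omega_nm_x/\rho_x,\\ F_{n+1}&=\frac{\xi_{s_n}(T_n)-d(s_n)T_n}{1-d(s_n)},&\omega_{n+1}&=\frac{s_nd(s_n)}{1-d(s_n)}.\end{aligned}\tag{6}$$
Only observed entries are used. Put $\hat U_n=\xi_{s_n}(T_n)$ and $K_n=k_{s_n}(T_n)$.

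**Lemma 3.1** (Stable Posterior Means).

*(a) We have $s_n\downarrow s_*$. For fixed $n$, $s=s_n$ and any polynomial $f$, in $L^1$,*
$$\langle f(K_n),I\rangle\to\!\int\! f(k)\,d\bar\mu,\quad\langle f(K_n),P\rangle\to\!\int\! f(k)k\,d\bar\mu,\quad\langle f(K_n)\hat U_n,U\rangle\to\!\int\! f(k)\xi^2d\bar\mu .$$

*(b) For any side information $\mathcal S$ with $\mathrm I(U;\mathcal S\mid\mathcal O)=o(N^2)$,*
$$\lim_n\limsup_N\Big(\|\mathbb E[U|\mathcal O,\mathcal S]-\hat U_n\|_2+\|\mathbb E[P|\mathcal O,\mathcal S]-K_n\|_2\Big)=0 .$$

The proof is in Appendix A. The lemma gives the conditional covariance of $(b,u_0)$. To bound all estimators we need the conditional law, and the next lemma supplies it.

**Lemma 3.2** (Gaussian Form). *Let $\Pi$ be a random $L\times L$ matrix with $0\preceq\Pi\preceq2I$, let $\mathcal O$ be any observation, and put $\bar\Pi=\mathbb E[\Pi|\mathcal O]$. Suppose that, as $L\to\infty$,*
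$$\mathbb E\big\|\mathbb E[\Pi|\mathcal O,\mathcal S]-\bar\Pi\big\|_F^2=o(L)\quad\text{whenever}\quad\mathrm I(\Pi;\mathcal S\mid\mathcal O)=O(L).$$
*If $w\sim\mathcal N(0,\Pi)$ given $(\Pi,\mathcal O)$, then $w$ can be coupled with a vector $\bar w$ that is $\mathcal N(0,\bar\Pi)$ given $\mathcal O$, so that $\mathbb E\|w-\bar w\|^2=o(L)$.*

*Proof.* Put $\Delta=\Pi-\bar\Pi$. For $a\in[0,1]$ and $\tau>0$, draw $w'\sim\mathcal N(0,\bar\Pi+a\Delta+\tau I)$. Let $p$ be its density given $\mathcal O$ and let $h(a,\tau)$ be its conditional entropy. Differentiating the Gaussian density and integrating by parts gives
$$\partial_ah=-\tfrac12\mathbb E\operatorname{tr}\big(\Delta\,\nabla^2\log p(w')\big).$$
In this formula $\Delta$ may be replaced by $\mathbb E[\Delta|\mathcal O,w']$. Since $\mathrm I(\Pi;w'|\mathcal O)\le\frac L2\log(1+2/\tau)$, that matrix has mean squared Frobenius norm $o(L)$ for each $(a,\tau)$. The same quantity is always at most $4L$.

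The Fisher information $\Phi$ of $p$ satisfies $\Phi\le L/\tau$ and $\partial_\tau\Phi=-\mathbb E\|\nabla^2\log p\|_F^2$. Hence
$$\int_\epsilon^{2\epsilon}\mathbb E\|\nabla^2\log p\|_F^2\,d\tau\le L/\epsilon .$$
Cauchy–Schwarz and dominated convergence now give $\int_\epsilon^{2\epsilon}[h(0,\tau)-h(1,\tau)]\,d\tau=o(L)$.

The laws at $a=0$ and $a=1$ have the same covariance given $\mathcal O$. The integrand is therefore the mean relative entropy of the law at $a=1$ from $\mathcal N(0,\bar\Pi+\tau I)$. By Talagrand's (1996) inequality, their squared Wasserstein distance is at most $2(2+\tau)$ times this. Removing the added noise bounds the distance between $w$ and $\bar w$ by $2\sqrt{2\epsilon L}+o(\sqrt L)$. Let $\epsilon\to0$. $\square$

### 3.3. Main Result: Optimal Recovery under Dual Masking

Evaluate $\xi,k,\bar\mu$ at $s_*$, and set
$$Q=\int k^2\,d\bar\mu,\qquad J(q)=\beta_x\beta_y\int\frac{k^2}{1+q\beta_xk}\,d\bar\mu,\qquad\theta_*=\frac1{(\alpha_x\alpha_yQ)^{1/4}\sqrt{\rho_y}}.$$
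If $\theta\le\theta_*$, which means $J(0)\le1$, put $q_*=0$. Otherwise let $q_*\in(0,1)$ be the unique solution of $(1-q)J(q)=1$.

**Theorem 3.3** (Optimal Recovery Curves). *In the model of Section 3.1, define*
$$r_x^2=\int\frac{q_*\beta_x\,\xi^2}{1+q_*\beta_xk}\,d\bar\mu,\qquad r_y^2=q_* .\tag{7}$$

*(i) Every estimator satisfies $R_x^2\le r_x^2+o_{\mathbb P}(1)$ and $R_y^2\le r_y^2+o_{\mathbb P}(1)$.*

*(ii) Let $\hat v$ be the top eigenvector of $Y^\top K_n(I+\beta_xK_n)^{-1}Y$, and let $\hat u\propto\hat U_n^\top(I+\beta_xK_n)^{-1}Y\hat v$. Then $(R_x^2,R_y^2)\to(r_x^2,r_y^2)$ in probability, as $N\to\infty$ and then $n\to\infty$.*

*In particular, each direction can be recovered with nonvanishing overlap if and only if $\theta>\theta_*$.*

With a fully known design, $\hat U=U$ and $K=P$, and the estimator in (ii) is PLS-SVD.

### 3.4. Proof of the Main Result

The proof has four steps: (i) two linear identities that bind every estimator, (ii) reduction to one eigenspace, (iii) computation of its spectral weight, and (iv) extraction of the overlaps.

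Let $n\to\infty$ so slowly with $N$ that Lemma 3.1 holds with $s_*$ in place of $s_n$. A diagonal argument then gives the iterated limit. We drop the index $n$ and write $\approx$ for equality up to $o_{\mathbb P}(1)$. Put
$$\tilde Y=\frac{Y}{\sqrt{\rho_yD_y}},\quad A=\beta_xK(I+\beta_xK)^{-1},\quad H=A^{1/2}\tilde Y,\quad B=\frac{\beta_x}{\sqrt{\beta_y}}\hat U^\top(I+\beta_xK)^{-1}\tilde Y,$$
and $z_0=1+\beta_y$. The matrix $\operatorname{diag}(b)(S_y-\rho_y)\operatorname{diag}(v_0)$ has norm $O_{\mathbb P}(N^{-1/2}\log N)$. Therefore, in operator norm,
$$\tilde Y\approx\sqrt{\beta_y}\,bv_0^\top+\Xi,\qquad\Xi=S_y\odot Z/\sqrt{\rho_yD_y}.\tag{8}$$

**Linear Identities.** We claim that, for every bounded vector $e$ computed from the data,
$$e^\top v_0\approx\frac{\sqrt{\beta_y}}{z_0}\,e^\top\tilde Y^\top b,\qquad e^\top\binom{b}{u_0}\approx e^\top\binom{A\tilde Y/\sqrt{\beta_y}}{B}v_0.\tag{9}$$

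By Lemma 3.1(b), Lemma 3.2 applies to $\Pi=\left(\begin{smallmatrix}P&U\\U^\top&I\end{smallmatrix}\right)$. A uniform unit vector is within $o(1)$ of a Gaussian vector in $L^2$. So $(b,u_0,v_0)$ is within $o(1)$ in $L^2$ of a triple with $(\bar b,\bar u)\sim\mathcal N(0,\bar\Pi/D)$ and $\bar v\sim\mathcal N(0,I/D_y)$, independent given $\mathcal O$.

Define a surrogate model by generating the response from $\bar b\bar v^\top$ instead of $bv_0^\top$. Consider the joint law of the data and all six vectors. Its relative entropy from the surrogate law is at most
$$\tfrac12\theta^2N\,\mathbb E\|bv_0^\top-\bar b\bar v^\top\|_F^2=o(N).$$
Events of surrogate probability $e^{-\Omega(N)}$ thus have true probability $o(1)$.

In the surrogate, $\bar v$ is Gaussian given the data and $\bar b$. Likewise $(\bar b,\bar u)$ is Gaussian given the data and $\bar v$. Both covariances have norm $O(1/N)$. With $\bar P=\mathbb E[P|\mathcal O]$ and $\bar U=\mathbb E[U|\mathcal O]$, the means are
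$$\theta\sqrt N\,(D_yI+\Lambda')^{-1}Y^\top\bar b\qquad\text{and}\qquad\theta\sqrt N\binom{\bar P}{\bar U^\top}(DI+\Lambda\bar P)^{-1}Y\bar v .$$
Here $\Lambda,\Lambda'$ are diagonal, with $\Lambda_{ii}=\theta^2N\sum_j(S_y)_{ij}\bar v_j^2$ and $\Lambda'_{jj}=\theta^2N\sum_i(S_y)_{ij}\bar b_i^2$. A fixed deviation from these means in direction $e$ has surrogate probability $e^{-\Omega(N)}$, and hence true probability $o(1)$.

By Hoeffding's inequality, $\Lambda/D\approx\beta_xI$ and $\Lambda'/D_y\approx\beta_yI$. We may then replace the Gaussian vectors by $b,u_0,v_0$. Finally, replacing $(\bar P,\bar U)$ by $(K,\hat U)$ changes the matrix applied to $\tilde Yv_0$ by $o_{\mathbb P}(\sqrt N)$ in Frobenius norm. This is negligible, because given $\mathcal O$ the vector $\sqrt{\beta_y}b+\Xi v_0$ has a second-moment matrix of norm $O(1/N)$. This proves (9).

**Reduction to One Eigenspace.** Chaining the identities in (9) gives
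$$e^\top(z_0-H^\top H)v_0\approx0 .$$
Let $E_\epsilon$ be the spectral projection of $H^\top H$ on $[z_0-\epsilon,z_0+\epsilon]$. The vector $(z_0-H^\top H)^{-1}(I-E_\epsilon)e$ is again bounded and computed from the data. Substituting it, and using (9) once more, gives
$$e^\top v_0\approx e^\top E_\epsilon v_0,\qquad e^\top u_0\approx e^\top BE_\epsilon v_0.\tag{10}$$

**The Spectral Weight.** Let $H_0=A^{1/2}\Xi$, and note that $\|A\|\le\beta_x/(1+\beta_x)<1$. For $\ell\ge1$ set
$$\psi(\ell)=\ell+\lim D_y^{-1}\operatorname{tr}\,\ell A(\ell-A)^{-1}.$$
This function is strictly convex. We use the following facts on sample covariance matrices (Silverstein & Choi, 1995; Bai & Silverstein, 1998; Rubio & Mestre, 2011). If $\psi'(\ell)>0$ and $z=\psi(\ell)$, then $\|H_0\|^2<z$ with probability tending to one, and
$$D_y^{-1}\operatorname{tr}(z-H_0^\top H_0)^{-1}\approx1/\ell,\qquad e_1^\top z(z-H_0H_0^\top)^{-1}e_2\approx e_1^\top\ell(\ell-A)^{-1}e_2$$
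for bounded $e_1,e_2$ independent of $\Xi$.

Write $q=1-1/\ell$. Then $\ell(\ell-A)^{-1}=(I+\beta_xK)(I+q\beta_xK)^{-1}$. Lemma 3.1(a) gives $\int k\,d\bar\mu=1$, and so
$$\psi(\ell)-z_0=\frac q{1-q}\big[1-(1-q)J(q)\big].\tag{11}$$
Thus $\ell_*=1/(1-q_*)$ is the largest solution of $\psi=z_0$, and $\psi'>0$ beyond it.

By (8) we may replace $H$ by $H_0+av_0^\top$, where $a=\sqrt{\beta_y}A^{1/2}b$. For large $z$, the vector $y=(z-H^\top H)^{-1}v_0$ satisfies
$$\begin{aligned}(z-H_0^\top H_0)\,y&=(1+a^\top Hy)\,v_0+(v_0^\top y)\,H_0^\top a,\\(z-H_0H_0^\top)\,Hy&=(1+a^\top Hy)\,H_0v_0+z(v_0^\top y)\,a .\end{aligned}$$
Since $v_0$ is uniform, its inner product with any independent bounded vector tends to zero. Hence, for bounded $e_1$ independent of $(\Xi,v_0)$,
$$v_0^\top y\approx(1+a^\top Hy)/\ell,\qquad e_1^\top Hy\approx(v_0^\top y)\,e_1^\top\ell(\ell-A)^{-1}a .$$
Take first $e_1=a$. Then take $e_1=A^{-1/2}(I+\beta_xK)^{-1}\hat Uu_0$, which is bounded because $\hat U\hat U^\top\preceq K$. Quadratic forms in $u_0$ concentrate on the traces of Lemma 3.1(a). Together with (11), this gives
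$$v_0^\top y\approx\frac{1-q}{1-(1-q)J(q)}=\frac q{z-z_0},\qquad u_0^\top By\approx\frac q{z-z_0}\int\frac{\beta_x\xi^2}{1+q\beta_xk}\,d\bar\mu.\tag{12}$$

The first formula is the Stieltjes transform of the limiting spectral measure of $H^\top H$ at $v_0$. It extends analytically off $[0,z_0]$, and $q\downarrow q_*$ as $z\downarrow z_0$. That measure therefore has mass exactly $q_*$ at $z_0$.

**Threshold and Overlaps.** If $q_*=0$, then $\|E_\epsilon v_0\|\to0$ as $N\to\infty$ and then $\epsilon\to0$. By (10), all overlaps vanish.

If $q_*>0$, then $\psi(1)=\psi(\ell_*)$ forces $\psi'(\ell_*)>0$. So $\|H_0\|^2$ stays below $z_0$ by a fixed margin. By interlacing, $H^\top H$ has exactly one eigenvalue near $z_0$, its largest, and $E_\epsilon=\hat v\hat v^\top$ for small $\epsilon$. Put $m=(\hat v^\top v_0)B\hat v$. Vitali's theorem lets us take residues in (12), which gives
$$(\hat v^\top v_0)^2\approx r_y^2,\qquad u_0^\top m\approx r_x^2.$$
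Now (10) reads $e^\top v_0\approx(e^\top\hat v)(\hat v^\top v_0)$ and $e^\top u_0\approx e^\top m$. Choosing $e=B\hat v$ shows that $\|m\|^2\approx r_x^2$. Cauchy–Schwarz gives (i), and its equality cases give (ii). $\square$

## 4. Results: Missingness Effects

**Corollary 4.1.** *In the model of Section 3.1:*

*(a) We have $\theta_*<\theta_{\rm crit}$. Moreover $\theta_*\le\alpha_y^{-1/4}\rho_y^{-1/2}$, however small $\rho_x$ is.*

*(b) If $s_*=0$, then $Q=1$, and above the threshold*
$$r_x^2=\frac{\beta_x\beta_y-1}{\beta_y(\beta_x+1)},\qquad r_y^2=\frac{\beta_x\beta_y-1}{\beta_x(\beta_y+1)}.$$

*(c) If $s_*>0$, then $Q<1$, and $r_x^2\to\int(\xi^2/k)\,d\mu<1$ as $\theta\to\infty$.*

*Proof.* Part (b) is substitution in (7). For (c), use $\xi^2<k<1$, $\int k\,d\bar\mu=1$ and $q_*\to1$. For (a), Cauchy–Schwarz gives $Q\ge1/\alpha_x$, since $\bar\mu$ has mass $\alpha_x$. If $s_*>0$, then $M(s_*)=\rho_xs_*\le\rho_xs_0=m_x$. Hence $\int k\,d\mu>\int\xi^2d\mu\ge\rho_x$, and $Q>\rho_x^2$. $\square$

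The curves in (b) are those of a complete design. At $\alpha_x=2$ and $m_x=1/4$, for example, the optimal $r_x^2$ tends to $1$ as $\theta$ grows, while zero filling stops at $6/7$. In case (c), the design-side curve predicted by Anonymous (2026), which tends to $1$, is out of reach of every estimator at large $\theta$.

## 5. Conclusion

For a Haar whitened design and uniform directions, Theorem 3.3 determines how far zero-filled PLS-SVD can be improved, and it leaves no gap between statistics and computation. The lower bound also applies to the worst case over whitened designs and directions. The algorithm is analyzed only for the Haar design, with known parameters and exact whitening before masking. We give no finite-sample rates or simulations.

## Impact Statement

This work is theoretical. Its gains use orthogonality of the complete design and should not be assumed for data whitened after entries were lost.

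# A. Technical Details

This appendix proves Lemma 3.1. It treats (i) Gaussian denoising, (ii) a moment calculus for the mask, (iii) state evolution, (iv) exactly observed entries, and (v) optimality. Throughout, $G_0,G_1,G_2$ are independent standard matrices and $U=G_0(G_0^\top G_0)^{-1/2}$.

### A.1. Gaussian Denoising of the Design

**Lemma A.1.** *Let $T=U+\sqrt s\,G_1$ with $s>0$.*

*(a) The singular value distribution of $T$ tends to $\mu_s$, and $\xi_s,k_s$ are Lipschitz.*

*(b) Both $\|\mathbb E[U|T]-\xi_s(T)\|_2$ and $\|\mathbb E[P|T]-k_s(T)\|_2$ tend to zero.*

*(c) The function $d$ is continuous and decreases strictly from $1-c/2$ to $0$. The function $\omega(s)=sd/(1-d)$ is nondecreasing and at most $1$.*

The shrinker is a case of Troiani et al. (2022), and the monotonicity in (c) is a case of He et al. (2026, Lemmas 1–2). We include the proofs.

*Proof.* (a) By (2), $\xi$ increases with $x$, and $dy/dx\ge\xi+(1-c)s/(2x\xi)$. This gives the Lipschitz bounds.

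Let $g(z)=c\int(y^2-z)^{-1}d\mu$ for the limiting law $\mu$. The equation of Dozier & Silverstein (2007) says that $p=1/(1+sg)$ solves
$$p^3+(s-1)p^2-\big(z+(1-c)s\big)p+z=0.\tag{13}$$
At $z=y^2$, the number $-x$ is a simple root. Since $p\to1$ at infinity, $p$ is one of the other two roots. These have sum $1-s+x$, product $y^2/x$ and discriminant $(x-1-s)^2-4cs/(1+x)$. Stieltjes inversion gives (4).

Multiplied by $1+x$, the discriminant is a cubic that is negative at $x=-1$ and positive at $x(0)$. So the support is one interval away from zero. On it, the sum and product of the roots give
$$\xi=y-(1-c)s/y+2sy\operatorname{Re}g(y^2).\tag{14}$$

(b) In the singular bases of $T$, the posterior is Haar measure tilted by $\exp(\frac Ns\sum_jy_jU_{jj})$. By symmetry, both posterior means are diagonal. The numbers $\xi_j=\mathbb E[U_{jj}|T]\in[0,1]$ are ordered like the $y_j$, because the log-partition function is convex and symmetric.

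For an odd polynomial $f$, the map $T\mapsto f(T)$ has divergence
$$\sum_jf'(y_j)+(N-D)\sum_j\frac{f(y_j)}{y_j}+\sum_{i\ne j}\frac{y_if(y_i)-y_jf(y_j)}{y_i^2-y_j^2}.$$
Stein's lemma, concentration and (14) give $\langle U,f(T)\rangle\to\int\xi f\,d\mu$ in $L^1$. Its conditional mean $D^{-1}\sum_j\xi_jf(y_j)$ has the same limit. Monotonicity and Helly's theorem upgrade this to $D^{-1}\sum_j(\xi_j-\xi(y_j))^2\to0$.

For $i>D$, integration by parts along rotations of rows $i$ and $j$ gives $\mathbb E[U_{ij}^2|T]=s\xi_j/(Ny_j)$. The posterior of the top $D\times D$ block is invariant under transposition. Therefore
$$\mathbb E[P_{jj}|T]=1-(1-D/N)\,s\xi_j/y_j,$$
in agreement with (3).

On the kernel of $T^\top$, the mean of $P$ is a scalar. Since $\operatorname{tr}P=D$, this scalar tends to $cs\int(\xi/y)\,d\mu$. Use (14), $\int\operatorname{Re}g\,d\mu=0$ and $p(0)=(1-c)s/x(0)$. The limit equals $cs-(1-c)s^2g(0)=s-x(0)=k(0)$.

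(c) By (2), $d=\int[(1-c)/x+c/(1+x)]\,d\mu$. As $s\to0$, $x\to1$ on the support, so $d\to1-c/2$. Also $d\le1/s$.

Pythagoras gives $s-M=\int(y-\xi)^2d\mu$. Insert (14) and use the identity $\int(\mathcal H\nu)^2\nu=\frac{\pi^2}3\int\nu^3$, where $\nu$ is the symmetrized density and $\mathcal H\nu(y)=\mathrm{p.v.}\!\int\nu(y')\,dy'/(y-y')$. This yields
$$1-d=(1-c)^2s\int y^{-2}d\mu+\frac{\pi^2c^2}3\,s\int\mu(y)^3dy .$$
Differentiating (13) gives $\partial_sg=\partial_z(zg^2-(1-c)g)$. By (14), each quantile of $\mu_s$ therefore obeys $\partial_s(y/\sqrt s)=-\xi(y)/(2s^{3/2})$. As $\xi$ is positive and increasing, the rescaled quantiles and their gaps shrink. Both terms above increase, the first strictly.

Finally, $1/\omega=1/M-1/s$. At finite $N$, the derivative $-dM/d(1/s)$ is the mean squared eigenvalue of $N\operatorname{Cov}(U|T)$, so it is at least $M^2$. Since $M=1$ at $s=\infty$, the claims about $\omega$ follow. $\square$

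### A.2. The Mask as Gaussian Noise

Put $\eta=(S-\rho_x)/\sqrt{\rho_xm_x}$. A *diagram* consists of:

- a path $0,\dots,\ell$ of odd length, whose even vertices are rows and whose odd vertices are columns;
- a colour in $\{0,1,2\}$ for each edge;
- a set of noncrossing chords, each joining a row to a column.

Its matrix has $(i,j)$ entry equal to a sum over labellings with endpoints $i,j$, distinct row labels and distinct column labels. Each edge contributes an entry of the matrix $G$ of its colour, and each chord contributes an entry of $\eta$. A *letter* is a bare edge or a diagram containing the outer chord $\{0,\ell\}$.

Let $\mathcal A$ be the class of matrix sequences that fixed linear combinations of diagrams approximate arbitrarily well in $\limsup_N\|\cdot\|_2$. Define $\mathcal L$ likewise with letters. Orthogonality below refers to $\lim\mathbb E\langle\cdot,\cdot\rangle$.

**Lemma A.2.** *(a) Distinct diagrams are orthogonal, and a diagram of length $\ell$ has limiting squared norm $c^{(\ell-1)/2}$.*

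*(b) Normalized traces of products of letters and their transposes converge in $L^2$. The limits are those of independent Gaussian matrices with the same norms.*

*(c) Every such product of size $N\times D$ belongs to $\mathcal A$.*

*Proof.* Expected traces are sums over closed walks. The factors $\eta$ are bounded and independent of the Gaussians, so Wigner's count applies. Variances are $O(1/N)$, and the only contributing walks traverse a tree, using each edge twice with one colour. Every chord, viewed as a pair of tree vertices, must also occur at least twice. Each diagram occupies a simple path of the tree. This proves (a).

For (b), the outer chord or bare edge of a letter must recur in a second letter, whose path therefore contains that of the first. The same holds for the second letter, and no edge is used three times. So the letters pair up along common paths, in opposite directions.

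The walk cannot enter a side branch from the interior of such a path, so no other letter meets that interior. The colours and chords of the pair must therefore agree. Summing over the interior labels contracts the path to one edge of variance $c^{(\ell-1)/2}/N$. What remains is Wigner's count for independent Gaussian matrices.

For (c), split the product according to which labels coincide, and let $R$ be one piece. In $\|R\|_2^2$, a contributing tree contains a trunk from $i$ to $j$, crossed once by each copy of $R$. Every other edge is crossed twice by a single copy, and the copies share only the trunk.

Let $R_0$ be the trunk with the chords whose ends both lie on it. Chords from different letters span edge-disjoint segments, so $R_0$ is a diagram. The off-trunk factors contribute one constant $\kappa$ per copy. Hence, in the limit, $\|R\|_2^2=\kappa^2\|R_0\|_2^2$ and $\mathbb E\langle R,R_0\rangle=\kappa\|R_0\|_2^2$. So $\|R-\kappa R_0\|_2\to0$. $\square$

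**Transfer principle.** Let $W_1,\dots,W_r\in\mathcal L$. A *test matrix* is a linear combination of members of $\mathcal L$ and of products of $U$, the $G_j$, $\xi_s(U+W_i)$, $k_s(U+W_i)$ and their transposes. Test matrices of size $N\times D$ lie in $\mathcal A$. Inner products of test matrices converge in $L^1$. Their limits are unchanged if the members of $\mathcal L$ are replaced by jointly Gaussian matrices with i.i.d. entries and the same limiting covariances.

To see this, recall that Lipschitz spectral maps are Lipschitz in Frobenius norm. Outside an exponentially unlikely event, $U$ is such a function of $G_0$, and all factors in the products have bounded norm. So we may assume that the $W_i$ are finite combinations of letters. By (b), singular value moments converge to those of compactly supported laws. Weierstrass approximation then replaces first $U$, and then the other spectral maps, by polynomials. Parts (b) and (c) now apply.

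### A.3. State Evolution

We embed (6) in a larger family. For $\lambda\in[0,\infty]$ and $t\ge0$, not both zero, let $\mathcal F_{\lambda,t}$ be generated by
$$S,\qquad S\odot(U+G_1/\sqrt\lambda),\qquad V_t=U+G_2/\sqrt t .$$
Let $p=t+\lambda S$ be the entrywise precision and $O$ the precision-weighted average of the observations. With $a=\omega_np/(1+\omega_np)$ entrywise and $\bar a=\mathbb Ea_{11}$, replace the first line of (6) by
$$T_n=F_n+\bar a^{-1}a\odot(O-F_n),\qquad s_n=\omega_n(1/\bar a-1).$$
The case $(\lambda,t)=(\infty,0)$ is (6).

**Lemma A.3.** *For each $n$, the error $E_n=U-F_n$ lies in $\mathcal A$, is orthogonal to every letter except $G_0$, and has $\|E_n\|_2^2\to\omega_n$. The noise $W_n=T_n-U$ lies in $\mathcal L$, is orthogonal to $G_0$, and satisfies $\|W_n\|_2^2\to s_n$ and $\mathbb E\langle W_n,G_2\rangle\to s_n\sqrt t$.*

*Proof.* The claim holds for $E_0=U$. Assume it for $E_n$. No diagram in $E_n$ has an outer chord, and entrywise multiplication by $\eta$ adds one. So $\eta\odot E_n$ lies in $\mathcal L$ and has the same limiting norm. It is orthogonal to all $G_j$, and to $\eta\odot G_1$ and $\eta\odot G_2$. Now
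$$W_n=(a/\bar a-1)\odot E_n+\bar a^{-1}a\odot(O-U).$$
The first term is a multiple of $\eta\odot E_n$. The second is a combination of $G_j$ and $\eta\odot G_j$ for $j=1,2$. The squared norm therefore tends to $\omega_n[\operatorname{Var}a+\mathbb Ea(1-a)]/\bar a^2=s_n$. The coefficient of $G_2$ is $\sqrt t\,\omega_n(1-\bar a)/\bar a=s_n\sqrt t$.

Next, $E_{n+1}=(U-\xi(T_n)+d\,W_n)/(1-d)$. By the transfer principle we may treat $W_n$ as Gaussian and independent of $G_0$. Lemma A.1 gives $\|U-\xi(T_n)\|_2^2\to s_nd$ and $\mathbb E\langle U-\xi(T_n),W_n\rangle\to-s_nd$. So $E_{n+1}$ is orthogonal to $W_n$ and has limiting squared norm $\omega_{n+1}$. In the Gaussian model, any letter other than $G_0$ is a multiple of $W_n$ plus a matrix independent of $(G_0,W_n)$. It is therefore orthogonal to $E_{n+1}$. $\square$

Both updates $\omega\mapsto s$ and $s\mapsto\omega$ are nondecreasing, by Cauchy–Schwarz and Lemma A.1(c) respectively. Positive fixed points solve
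$$\mathbb E\frac{\omega(s)p}{1+\omega(s)p}=d(s).$$
The left side is nondecreasing in $s$ and tends to $\mathbb P(p=\infty)$ as $s\to0$. The right side is strictly decreasing. So there is a unique positive solution $s(\lambda,t)$, unless $\lambda=\infty$ and $\rho_x\ge1-c/2$. It is continuous and nonincreasing in each argument.

Since $\omega_0=1\ge\omega(s)$, the sequence $s_n$ decreases to this solution, or to zero if there is none. Together with Lemma A.1 and the transfer principle, this proves Lemma 3.1(a).

If $s_*=0$, then $\hat U_n$ and $K_n$ approximate $U$ and $P$ themselves, which proves Lemma 3.1(b) in that case. **From now on, assume $\rho_x<1-c/2$.**

### A.4. Exactly Observed Entries

We must show that exact entries reveal little more than slightly noisy ones. View a mask as a diagonal projection on $\mathbb R^{N\times D}$. The projection on the normal space of $\{U^\top U=I\}$ is $\mathsf N(E)=\frac12(PE+UE^\top U)$.

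**Lemma A.4.** *For some $\epsilon>0$, we have $S(I-\mathsf N)S\succeq\epsilon S$ with probability tending to one.*

*Proof.* Fix $\rho'\in(\rho_x,1-c/2)$. Write $S=S'S''$ with independent masks of means $\rho'$ and $\rho_x/\rho'$. Set
$$\mathsf B=\mathsf N-\tfrac D{2N}I,\qquad \mathsf D=S'-\rho'I,\qquad \mathsf B_j=\mathsf B(\mathsf D\mathsf B)^j .$$
All have norm at most one. The entries of $\mathsf N$ are $\frac12(P_{ik}\delta_{jl}+U_{il}U_{kj})$. With probability tending to one, all entries of $\mathsf B$ are therefore at most $N^{-1/3}$ in size. Condition on such a $U$.

Let $\nu_j$ be the largest entry of $\mathsf B_0,\dots,\mathsf B_j$ in absolute value. Flipping bit $g$ of $S'$ changes $(\mathsf B_j)_{ef}$ by at most a sum of $2^j$ terms $|(\mathsf B_i)_{eg}(\mathsf B_{i'})_{gf}|$. Here $i,i'<j$, and the list of pairs does not depend on $g$. Rows have norm at most one, so these changes have Euclidean norm at most $2^j\nu_{j-1}$ over $g$.

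The same expansion, applied inside $\sum_g\mathsf B_{eg}\mathbb E[\mathsf D_{gg}(\mathsf B_{j-1})_{gf}]$, bounds the mean of $(\mathsf B_j)_{ef}$ by $2^j\mathbb E\nu_{j-1}$. By Boucheron et al. (2005), a centered function of independent bits has $L^r$ norm at most $C\sqrt r$ times the $L^r$ norm of the Euclidean norm of its flip differences. Taking $r=\log N$ absorbs the maximum over entries:
$$\|\nu_j\|_{L^r}\le C2^j\sqrt{\log N}\,\|\nu_{j-1}\|_{L^r}.$$
Thus $\nu_j\le N^{-1/4}$ with probability tending to one, for $j=O(\log\log N)$.

Expand $(\mathsf NS'\mathsf N)^L$ into alternating words in $\mathsf B$ and $\mathsf D$, using their quadratic equations. The coefficients have total size at most $C^L$. The same expansion holds for free projections of traces $D/2N$ and $\rho'$, where all nonempty words have trace zero. These two traces sum to less than one, so the free counterpart of $\mathsf NS'\mathsf N$ has norm at most a constant $\kappa<1$ (Wachter, 1980).

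Taking free traces against $I$ and $\mathsf D$ shows that these two words have coefficients $O(\kappa^L)$. Every other word contains $\mathsf B$. For $L=O(\log\log N)$, all diagonal entries of $(\mathsf NS'\mathsf N)^L$ are therefore at most $C\kappa^L+C^LN^{-1/4}$.

Let $\mathsf E$ be the spectral projection of $\mathsf NS'\mathsf N$ on $[\sqrt\kappa,1]$. Then $\mathsf E\preceq\kappa^{-L/2}(\mathsf NS'\mathsf N)^L$. With $L$ a large multiple of $\log\log N$, all its diagonal entries are at most $\log^{-2}N$. Apply the matrix Chernoff bound (Tropp, 2012) to $S''$. It gives
$$\mathsf E(I-S'')\mathsf E\succeq\delta^2\mathsf E,\qquad \delta^2=\tfrac12(1-\rho_x/\rho'),$$
except with probability $ND\,e^{-\Omega(\log^2N)}$. For $w$ in the range of $\mathsf N$, the two masks then yield
$$\|(I-S)w\|\ge\max\Big\{(1-\sqrt\kappa)^{1/2}\|w-\mathsf Ew\|,\ \ \delta\|\mathsf Ew\|-\|w-\mathsf Ew\|\Big\}\ge\sqrt\epsilon\,\|w\| .$$
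Hence $\|\mathsf NS\|^2=\|S\mathsf N\|^2\le1-\epsilon$. $\square$

**Lemma A.5.** *For fixed $t$, $\ \limsup_NN^{-2}\,\mathrm I(V_t;\mathcal O\mid\mathcal F_{\lambda,0})\le C_t/\lambda$.*

*Proof.* Condition on $S$. Let $\phi(G_0)$ be the vector of observed entries of $U$, with Jacobian $\mathsf J$. Let $\sigma$ be the minimum of $\sigma_{\min}(G_0)$, $3-\|G_0\|$ and the gap in Lemma A.4. For small $\epsilon$, we have $\sigma\ge3\epsilon$ with probability tending to one. On $\{\sigma>\epsilon\}$, the gradient of $\sigma$ is bounded.

The derivative of the polar map is self-adjoint, with the same range as $I-\mathsf N$. Its nonzero eigenvalues are $2/(\sigma_i+\sigma_j)$ and $1/\sigma_i$, in terms of the singular values of $G_0$. So on $\{\sigma>\epsilon\}$, both $\mathsf J$ and $(\mathsf J\mathsf J^\top)^{-1}$ are bounded.

On that set we also have $\|\partial_E\mathsf J\|_F\le C\sqrt N\|E\|_F$. Indeed, write $(G_0^\top G_0)^{-1/2}$ as a contour integral. The second derivative of the polar map is then an integral of finitely many maps $E'\mapsto B_1EB_2E'B_3$ with bounded $B_i$, up to transposition and order.

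Let $\chi'$ and $\chi$ be functions of $\sigma$ that rise linearly from $0$ to $1$ on $[\epsilon,2\epsilon]$ and $[2\epsilon,3\epsilon]$ respectively. The columns $\Theta_e$ of $\Theta=\chi'\mathsf J^\top(\mathsf J\mathsf J^\top)^{-1}$ are vector fields. Their Gaussian divergences $\delta_e=NG_0\cdot\Theta_e-\operatorname{div}\Theta_e$ satisfy
$$\sum_e\mathbb E\delta_e^2\le\sum_e\big(N\,\mathbb E\|\Theta_e\|^2+\mathbb E\|\nabla\Theta_e\|_F^2\big)=O(N^3).$$

Draw a flag equal to one with probability $\chi^2$. Conditioning on it costs at most $\log2$ in mutual information. The value zero has probability $o(1)$ and contributes $o(N^2)$, because $V_t$ carries at most $NDt/2$ nats.

Given $V_t$ and flag one, $G_0$ has density proportional to $w=\chi^2\exp(Nt\operatorname{tr}V_t^\top U)$ relative to its Gaussian law. By integration by parts, the score of $\phi$ is the conditional mean of $\Theta^\top\nabla\log w-\delta$. The factor $\chi^2$ cancels the singularity of $\|\nabla\log\chi\|^2$. So the mean Fisher information of $\phi$ is $O_t(N^3)$.

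Let $\phi_\lambda$ be the noisy version of $\phi$. Given flag one, independence of the noise and de Bruijn's identity give
$$\mathrm I(V_t;\phi\mid\phi_\lambda)\le h(\phi_\lambda|V_t)-h(\phi|V_t)\le\frac{O_t(N^3)}{2N\lambda}.\qquad\square$$

### A.5. Optimality and Stability of the Imputation

**A potential.** For finite $\lambda$, put $\gamma=1/s(\lambda,t)$ and $\zeta=1/\omega(s(\lambda,t))$. The fixed-point equations read $M(1/\gamma)=(\gamma+\zeta)^{-1}=\mathbb E(\zeta+p)^{-1}$. They say that
$$\Psi(\lambda,t)=\int_0^\gamma M(1/r)\,dr+\mathbb E\log(\zeta+p)-\log(\zeta+\gamma)$$
is stationary in $(\gamma,\zeta)$. These two variables are continuous and monotone in $\lambda$ and $t$. The chain rule therefore gives
$$\partial_t\Psi=M(s(\lambda,t)),\qquad\partial_\lambda\Psi=\frac{\rho_x}{\zeta+t+\lambda},\qquad\Psi(0,t)=\int_0^tM(1/r)\,dr .$$
Also $\Psi\to0$ at the origin, since $\gamma\le\lambda+t$.

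**The posterior mean of $U$.** Write $\mathrm i=2\,\mathrm I/(ND)$. The derivative of $\mathrm i$ in a channel's precision is the minimal squared error $\|\cdot\|_2^2$ on the entries that channel observes (Guo et al., 2005).

At $t=0$, Lemma A.3 shows that $F_n+a\odot(O-F_n)$ has limiting error $\rho_x/(\omega_n^{-1}+\lambda)$ on the observed entries. Hence $\limsup\mathrm i(U;\mathcal F_{\lambda,0})\le\Psi(\lambda,0)$. Lemma A.1 gives $\mathrm i(U;V_{t_1})\to\Psi(0,t_1)$. It follows that
$$\liminf\mathrm i(U;V_{t_1}|\mathcal F_{\lambda,0})\ge\Psi(0,t_1)-\Psi(\lambda,0)\ge\int_0^{t_1}M(s(\lambda,r))\,dr-\frac{\lambda}{t_1}.$$
The left side integrates the Bayes error given $\mathcal F_{\lambda,r}$. The algorithm bounds that error asymptotically by $M(s(\lambda,r))$. Letting $t_1\to\infty$ shows that there is no deficit on any bounded interval:
$$\mathrm i(U;V_t|\mathcal F_{\lambda,0})\to\int_0^tM(s(\lambda,r))\,dr.\tag{15}$$

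Conditioning on $\mathcal O$ instead lowers the information by $\mathrm I(V_t;\mathcal O|\mathcal F_{\lambda,0})$. By Lemma A.5, (15) therefore extends to $\lambda=\infty$. Conditioning further on $\mathcal S$, with the auxiliary noises independent of it, changes the information by at most $\mathrm I(U;\mathcal S|\mathcal O)=o(N^2)$.

The Bayes error decreases in $t$, so it is at least its average over $[t,t+\epsilon]$. Combined with the algorithmic upper bound, this shows that the Bayes error given $(\mathcal O,\mathcal S,V_t)$ tends to $M(s(\infty,t))$ for every $t\ge0$. By Pythagoras, in the run with parameters $(\infty,t)$,
$$\lim_n\limsup_N\big\|\mathbb E[U|\mathcal O,\mathcal S,V_t]-\xi_{s_n}(T_n)\big\|_2=0.\tag{16}$$
The case $t=0$ is the first half of Lemma 3.1(b).

**The posterior mean of $P$.** Fix $t>0$, and let $\tilde U,\tilde P$ be the posterior means given $(\mathcal O,\mathcal S,V_t)$. The log-likelihood of a candidate $U'$ depends on $G_2$ through $N\sqrt t\operatorname{tr}G_2^\top U'$. Stein's lemma in $G_2$ alone therefore gives
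$$\mathbb E_{G_2}\big[\tilde U\tilde U^\top+t^{-1/2}\tilde UG_2^\top-\tilde P\big]=0.\tag{17}$$

Let $R$ be this bracket with $\xi_{s_n}(T_n)$ and $k_{s_n}(T_n)$ in place of $\tilde U$ and $\tilde P$. Then $\|\mathbb E_{G_2}R\|_2^2=\mathbb E\langle R,R'\rangle$, where $R'$ uses the idle matrix $G_1$ in place of $G_2$. The transfer principle evaluates the limit in the Gaussian model.

There, by Lemma A.3, $W_n=s_n\sqrt t\,G_2+W^\perp$, and $G_2$ is independent of $(U,W^\perp,R')$. The posterior given $U+W_n$ depends on $G_2$ through the same term as above, so it too satisfies (17). Lemma A.1(b) now gives $\|\mathbb E_{G_2}R\|_2\to0$.

Comparing with (16) and (17), we see that $\mathbb E_{G_2}[\tilde P-k_{s_n}(T_n)]$ vanishes in the iterated limit. Take conditional expectations given $(\mathcal O,\mathcal S)$, apply Jensen's inequality, and let $t\to0$:
$$\limsup_N\|\mathbb E[P|\mathcal O,\mathcal S]\|_2^2\le Q .$$
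In the original run (6), $K_n$ depends only on $\mathcal O$. By Lemma 3.1(a), both $\mathbb E\langle K_n,P\rangle$ and $\|K_n\|_2^2$ tend to $Q_n=\int k_{s_n}^2d\bar\mu_{s_n}$. Hence
$$\limsup_N\|\mathbb E[P|\mathcal O,\mathcal S]-K_n\|_2^2\le Q-Q_n\to0 .$$
This completes the proof of Lemma 3.1. $\square$
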